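# On Privately Monitoring a Single Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asi, Duchi, and Talwar release one coefficient of a $d$-dimensional generalized linear model with noise at the scale of its local sensitivity. For well-behaved data and large $n$, their error is about $1/(n\varepsilon)$, whatever the dimension. Running their mechanism at $T$ interim analyses of a growing sample multiplies this error by $\sqrt T$. We determine how far that can be improved. For logistic regression with $n$ large, the optimal factor is $\min\{T,d\}^{1/2}$ when whole records are private and $\min\{T,\sqrt d\}^{1/2}$ when only labels are, up to logarithms. The lower bounds apply to all approximately private mechanisms. They hold even though the Hessian has bounded condition number and the local sensitivity is $\Theta(1/n)$ at all times. Efficient online algorithms attain both rates.

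## 1 Introduction

A study that estimates a treatment effect often reports it many times as data accumulate. For a single report, Asi, Duchi, and Talwar [1] show that nuisance parameters need not add to the cost of privacy: once the sample is large, one regression coefficient can be released about as accurately as one mean. A mean can also be reported $T$ times at a cost polylogarithmic in $T$ [4, 8]. Since a regression coefficient is asymptotically a mean, one might expect the guarantee of [1] to extend in the same way. We show that it does not, and we find the best possible extension.

Consider a stream $Z=(z_1,\dots,z_{2n})$ of records $z_i=(x_i,y_i)\in[-1,1]^d\times\{\pm1\}$ and the logistic loss $\ell_\theta(z)=\log(1+e^{-y\langle\theta,x\rangle})$. For $n\le t\le 2n$, define
$$F_t(\theta)=\sum_{i\le t}\ell_\theta(z_i),\qquad \theta_t=\operatorname{argmin}F_t,\qquad H_t=\nabla^2F_t(\theta_t),\qquad v_t=H_t^{-1}e_1 .$$
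The target is the first coefficient $f_t=e_1^\top\theta_t$. Its directional sensitivity, which sets the noise level in [1], equals $2\|v_t\|_1$. We report the coefficient at $T\le n$ *looks* $t_j=n+\lfloor jn/T\rfloor$, $j=1,\dots,T$.

**Definition.** A mechanism $\mathcal M$ with output $(\hat f_1,\dots,\hat f_T)$ is *$(\varepsilon,\delta)$-private* if
$$\mathbb P(\mathcal M(Z)\in\mathcal O)\le e^\varepsilon\,\mathbb P(\mathcal M(Z')\in\mathcal O)+\delta$$
for all events $\mathcal O$ and all streams $Z,Z'$ that differ in one record. It is *$(\varepsilon,\delta)$-label private* if this holds whenever $Z,Z'$ differ in one label. It is *$\alpha$-accurate* on $Z$ if $\max_j|\hat f_j-f_{t_j}|\le\alpha$ with probability at least $0.95$.

We require privacy on all streams, but accuracy only on those most favorable to the methods of [1]. For $B\ge1$, call a stream *$B$-regular* if each $\theta_t$ exists and
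$$\frac nB I\preceq H_t\preceq BnI\quad\text{and}\quad\|v_t\|_1\le\frac Bn\qquad\text{for all }n\le t\le2n. \tag{1}$$
For such streams and large $n$, composing the mechanism of [1] over the looks gives error $\sqrt T/(n\varepsilon)$, up to logarithms.

The closest earlier lower bound is due to Jain, Raskhodnikova, Sivakumar, and Smith [12]. They prove that continual release of the largest of $d$ running sums costs a polynomial factor. We use their plan of placing the secrets first and letting later public records select a sequence of queries. Their proof depends on the maximum switching between coordinates, whereas our statistic is smooth and must satisfy (1) throughout. Their $\sqrt d$ upper bound tracks $d$ sums, which do not determine a logistic fit.

Private empirical risk minimization on growing data is studied in [5, 13], with guarantees on excess risk, and Kuang and Xia [15] study Gaussian mechanisms for continual unlearning. Brown, Linder, Majid, and Singhal [3] continue the work of [1] for a single release. To our knowledge, no earlier result shows a polynomial cost for monitoring one coefficient under (1), or bounds the cost by a function of $d$ and $\log T$.

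### 1.1 Heuristic picture and main results

This subsection is informal. Replacing a record $z$ by $z'$ changes $f_t$ by about $q_t(z)-q_t(z')$, where
$$q_t(z)=v_t^\top\nabla\ell_{\theta_t}(z).$$
Each look therefore asks a linear query about the old records. For a mean the query is always the same, but here it moves with $\theta_t$ and $v_t$. One new record changes $nq_t$ by $O(d/n)$, so at most about $d$ substantially different queries arise while the sample doubles. This suggests noise with correlation time $n/d$ and a cost of $\sqrt d$.

To attain that cost, a stream must produce nearly $d$ nearly independent queries while its Hessian stays well conditioned. We confine the nuisance parameter to a subspace of dimension $O(\log d)$. We move it quickly using badly misclassified records, which contribute gradient but almost no curvature. At the looks, the logistic link turns $q_t$ into a majority function of $O(\log d)$ bits, and these majority functions are far from linearly dependent.

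When only a label changes, $q_t(z)-q_t(z')=\pm\langle v_t,x\rangle$, so only the motion of $v_t$ matters. We show that $nv_t$ has bounded quadratic variation. Thus $K$ checkpoints approximate it to within $K^{-1/2}$, at a total cost of $\sqrt K+\sqrt{d/K}$. The best choice is $K=\sqrt d$.

Theorems 1–4 make this precise. Fix $B$ at least a numerical constant, and let $n\varepsilon$ exceed $d^2$ by logarithmic factors. The optimal errors are then as follows, up to logarithms in $d$, $T$, and $1/\delta$.

| Statistic | Optimal error over $T$ looks |
|---|---|
| Running mean [4, 8] | $1/(n\varepsilon)$ |
| Logistic coefficient, private labels | $\min\{T^{1/2},d^{1/4}\}/(n\varepsilon)$ |
| Logistic coefficient, private records | $\min\{T^{1/2},d^{1/2}\}/(n\varepsilon)$ |

## 2 Preliminaries: losses and privacy tools

Throughout, $d\ge2$, $0<\varepsilon\le1$, and $0<\delta\le\varepsilon/100$. The constants $c$, $C$ and those implicit in $O(\cdot)$ are numerical, while $C_B$ may depend on $B$. As in [1], algorithms compute minimizers exactly.

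### 2.1 Losses

Some results hold for all losses $\ell_\theta(x,y)=h(\langle\theta,x\rangle,y)$ where $h$ is $C^3$ in its first argument and
$$|h'|\le1,\qquad |h'''|\le h''\le1. \tag{Q}$$
This quasi-self-concordance condition [2] covers the logistic loss and the robust regression loss of [1]. Integrating $(\log h'')'$ gives
$$e^{-|s|}h''(t,y)\le h''(t+s,y)\le e^{|s|}h''(t,y). \tag{2}$$

We also write $\phi(t)=\log(1+e^t)+\log(1+e^{-t})$. Then $\phi'(t)=\tanh(t/2)$, $\phi''\le\phi''(0)=\frac12$, and $\phi''\ge\frac13$ on $[-1,1]$.

### 2.2 Gaussian noise, tests, and composition

Put $\sigma=3\varepsilon^{-1}\sqrt{\log(5/\delta)}$. We use four known facts.

**(P1) Gaussian shifts** [9, Thm. A.1]. If $W$ is a standard Gaussian vector and $\|a\|_2\le1/\sigma$, then $W$ and $W+a$ are $(\varepsilon/2,\delta/4)$-indistinguishable.

**(P2) Tree noise** [4, 8]. Let $J=1+\lfloor\log_2T\rfloor$, and give each dyadic interval in $[1,T]$ an independent standard Gaussian. Let $Y_j$ be $\sqrt J$ times the sum of these variables over the dyadic decomposition of $[1,j]$. Then $\operatorname{Var}Y_j\le J^2$. Adding a unit step $\mathbf 1\{j\ge j_0\}$ to $Y$ is the same as adding $J^{-1/2}$ to the variable of each interval containing $j_0$. This is a shift of norm at most $1$.

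**(P3) Sparse vector** [9, Thm. 3.23]. Suppose each statistic $M_t$ changes by at most $1$ between neighbors. Draw $\nu\sim\mathrm{Lap}(4/\varepsilon)$ and $\nu_t\sim\mathrm{Lap}(8/\varepsilon)$ independently. For any fixed $\Gamma$, the first $t$ with $M_t+\nu_t\le\Gamma+\nu$ is $(\varepsilon/2,0)$-private.

**(P4) Conditional composition** [1, Sec. 2.2.1]. Suppose a first release is $(\varepsilon_0,\delta_0)$-private and, for every $Z$, lies in a set $\mathcal G(Z)$ with probability at least $1-\delta'$. Suppose that for each fixed value in $\mathcal G(Z)$, a second release is $(\varepsilon_1,\delta_1)$-indistinguishable between $Z$ and its neighbors. Then the pair is $(\varepsilon_0+\varepsilon_1,\delta_0+\delta_1+\delta')$-private.

## 3 Error bounds for repeated release

The lower bounds allow a mechanism to see the whole stream before answering. The algorithms use only the records that have arrived. Streams are fixed in advance.

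### 3.1 Private records

Our main result is the following lower bound.

**Theorem 1.** *There are numerical constants $B_0,C_0,c>0$ with the following property. Let $n\ge C_0d^2/\varepsilon$ and $N_*=\min\{T,\lceil d/\log_2^5d\rceil\}$. If an $(\varepsilon,\delta)$-private mechanism for logistic regression is $\alpha$-accurate on every $B_0$-regular stream, then*
$$\alpha\ge\frac{c}{n\varepsilon}\cdot\frac{\sqrt{N_*}}{\log(2N_*)} .$$

Section 5.3 gives the proof. Once $T$ and $d$ exceed a numerical constant, the proof uses only the privacy of the first covariate, which plays the role of the treatment.

The matching algorithm adds correlated noise to the exact coefficient for as long as a private stability test passes. Such tests come from propose-test-release [1, 7]. Matching a Gaussian process to the smoothness of neighboring differences is an idea of Hall, Rinaldo, and Wasserman [11].

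Given proposed bounds $\lambda,A>0$, define the margin
$$M_t=\max\left\{0,\ \min\left\{\frac{\lambda_{\min}(H_t)-\lambda n/2}{10d},\ \frac{\lambda n}{16d}\log\frac{2A}{n\|v_t\|_1}\right\}\right\}.$$
If $F_t$ has no minimizer with positive definite Hessian, set $M_t=f_t=0$.

> **Algorithm 1: Monitoring with correlated noise**
>
> **Require:** $\lambda,A>0$. Put $\gamma=d/(\lambda n)$ and $\Gamma=\frac{16}\varepsilon\log\frac{2(n+2)}\delta$.
>
> i. Draw independent standard Gaussians $W_t$. If $T\le d/\lambda$, set $V_j=\sqrt T\,W_{t_j}$. Otherwise set $V_j=X_{t_j}+Y_j$, where $Y$ is independent tree noise, $X_n=0$, and
> $$X_t=(1-\gamma)X_{t-1}+\gamma\sqrt n\,W_t.$$
>
> ii. Run the test (P3) on $M_n,\dots,M_{2n}$. From the first time it triggers, answer $\perp$.
>
> iii. At each earlier look, release $\hat f_j=f_{t_j}+306\,\sigma (A/n)V_j$.

**Theorem 2.** *Let the loss satisfy (Q), and let $\lambda n\ge48d\Gamma$. Then Algorithm 1 is $(\varepsilon,\delta)$-private. On every stream with $H_t\succeq\lambda nI$ and $\|v_t\|_1\le A/n$ for $n\le t\le 2n$, it is $\alpha$-accurate for*
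$$\alpha=\frac{CA}{n\varepsilon}\left(\sqrt{\min\{T,d/\lambda\}}+\log(2T)\right)\sqrt{\log(2T)\log\frac1\delta}.$$

The proof is in Section 6.1. For $B$-regular streams, take $A=B$ and $\lambda=1/B$.

### 3.2 Private labels

Making the covariates public lowers the exponent of $d$, but the cost remains polynomial.

**Theorem 3.** *Let $n\ge C_0d^2/\varepsilon$. If an $(\varepsilon,\delta)$-label private mechanism for logistic regression is $\alpha$-accurate on every $B_0$-regular stream, then*
$$\alpha\ge\frac c{n\varepsilon}\min\{T^{1/2},d^{1/4}\}.$$

We prove this in Section 5.2. For the algorithm, write
$$F_t(\theta)=\Psi_t(\theta)-S_t^\top\theta,\qquad\Psi_t(\theta)=\frac12\sum_{i\le t}\phi(x_i^\top\theta),\qquad S_t=\frac12\sum_{i\le t}y_ix_i .$$
Only $S_t$ depends on the labels. We fit the model to a noisy version of $S_t$, then apply a one-step correction in a direction that is rarely updated. Combining accurate checkpoints with cruder estimates of the change between them resembles the difference estimators of Woodruff and Zhou [18].

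> **Algorithm 2: Monitoring with public covariates**
>
> **Require:** $B\ge1$. Put $K=\min\{T,\lceil49B^5\sqrt d\rceil\}$. Draw independent tree noises $Y^{(1)},\dots,Y^{(K)}$ and a vector $\mathbf Y$ of $d$ further independent tree noises. At look $j$:
>
> i. Set $\tilde S_j=S_{t_j}+\sigma\sqrt d\,\mathbf Y_j$, and compute
> $$\tilde\theta_j=\operatorname{argmin}_\theta\{\Psi_{t_j}(\theta)-\tilde S_j^\top\theta\},\qquad\tilde v_j=\nabla^2\Psi_{t_j}(\tilde\theta_j)^{-1}e_1 .$$
>
> ii. If $j=1$, or $T\le\sqrt d$, or $\|\tilde v_j-\check v\|_2>d^{-1/4}/n$, begin a new epoch and set $\check v=\tilde v_j$.
>
> iii. If $\tilde v_j$ is undefined, or $\|\tilde v_j\|_1>2B/n$, or more than $K$ epochs have begun, answer $\perp$ from now on.
>
> iv. Otherwise, in epoch $r$, release
> $$\hat f_j=e_1^\top\tilde\theta_j+\check v^\top(S_{t_j}-\tilde S_j)+\frac{2B\sigma\sqrt K}{n}\,Y_j^{(r)}.$$

**Theorem 4.** *Algorithm 2 is $(\varepsilon,\delta)$-label private. Let $\Upsilon=\log^{3/2}(2T)\sqrt{\log(1/\delta)}$. If $n\ge C_B\Upsilon d^2/\varepsilon$, then on every $B$-regular stream it is $\alpha$-accurate for*
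$$\alpha=\frac{C_B\Upsilon}{n\varepsilon}\min\{T^{1/2},d^{1/4}\}.$$

The proof is in Section 6.2.

### 3.3 Dependence on dimension and sample size

By Theorem 1, composing the mechanism of [1] is optimal up to logarithms until $T$ is about $d$. By Theorem 2, further looks cost only logarithmic factors. The error at that point is about $\sqrt d/(n\varepsilon)$. This is also the error per coordinate when [1] releases the entire parameter vector once. Monitoring therefore uses up the whole gain from targeting a single parameter, however large $n$ is.

The lower bounds stay polynomial at smaller sample sizes. If $n\ge2C_0d/\varepsilon$, they hold with $d$ replaced by $d_0=\min\{d,\lfloor\sqrt{n\varepsilon/C_0}\rfloor\}$, after enlarging $B_0$ if necessary. To see this, run the constructions of Section 5 in the first $d_0$ coordinates. Both leave half of the first $n$ records unused. Fill these evenly with the Hadamard pairs of Section 5.1, with their first $d_0$ coordinates set to zero. The objective then separates, and the new block has minimizer $0$ and Hessian $\Theta(n)I$.

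## 4 Stability of the fitted coefficient

We need three deterministic estimates. The first is a standard self-concordance argument (compare [1, 2]), together with a sharper bound for the vector $H^{-1}e_1$.

**Lemma 1.** *Let $F$ be a nonnegative combination of losses satisfying (Q), plus a linear function. At a point $\theta^\circ$, let $g=\nabla F(\theta^\circ)$ and $H^\circ=\nabla^2F(\theta^\circ)\succeq\mu I$, where $\mu>0$. Suppose $\zeta=3\sqrt d\,\|g\|_2/\mu\le1$. Then $F$ has a unique minimizer $\theta$, and*
$$\|\theta-\theta^\circ\|_1\le\zeta,\qquad\theta-\theta^\circ=-\bar H^{-1}g,$$
*where $\bar H$ is the average Hessian on the segment $[\theta^\circ,\theta]$. With $v=(H^\circ)^{-1}e_1$, both $H=\bar H$ and $H=\nabla^2F(\theta)$ satisfy*
$$e^{-\zeta}H^\circ\preceq H\preceq e^\zeta H^\circ,\qquad\|H^{-1}-(H^\circ)^{-1}\|_{\rm op}\le2\zeta/\mu, \tag{3}$$
$$\|H^{-1}e_1-v\|_2\le15\,\|v\|_1\|g\|_2/\mu. \tag{4}$$

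The second bounds how much a new record can change the influence of an old one.

**Lemma 2.** *Let $F$ be a sum of losses satisfying (Q), whose Hessian at its minimizer has least eigenvalue $\mu\ge20d$. Let $z$ be one of its records, let $z',z''$ be arbitrary, and put*
$$F_{ab}=F+a\,(\ell(z')-\ell(z))+b\,\ell(z''),\qquad a,b\in[0,1].$$
*Then $F_{ab}$ has a unique minimizer. Its first coordinate $f_{ab}$, its Hessian $H_{ab}$, and $v_{ab}=H_{ab}^{-1}e_1$ satisfy*
$$H_{ab}\succeq(\mu-10d)I,\qquad\|v_{10}\|_1\le e^{8d/\mu}\|v_{00}\|_1,$$
$$|f_{10}-f_{00}|\le3\|v_{00}\|_1,\qquad|f_{11}-f_{01}-f_{10}+f_{00}|\le\frac{72d}\mu\|v_{00}\|_1 .$$

The third is specific to logistic regression. It charges the motion of $v_t$ to the growth of the optimal loss.

**Lemma 3.** *On a $B$-regular stream, any times $n\le s_0<\dots<s_r\le2n$ satisfy*
$$\sum_{j=1}^r\|v_{s_j}-v_{s_{j-1}}\|_2^2\le12B^5/n^2 .$$

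In the proofs we write $\|p\|_H^2=p^\top Hp$.

### 4.1 Proof of Lemma 1

Assume $g\ne0$, as otherwise the claims are immediate. On the Euclidean ball of radius $3\|g\|_2/\mu$ about $\theta^\circ$, the $\ell_1$-distance to $\theta^\circ$ is at most $\zeta$. By (2), every Hessian on this ball lies between $e^{-\zeta}H^\circ$ and $e^\zeta H^\circ$. The outward radial derivative on the boundary is thus at least $(3/e-1)\|g\|_2>0$. So the minimizer lies inside the ball and is unique. Integrating the Hessian gives $\bar H(\theta-\theta^\circ)=-g$, and (3) follows from $e^\zeta-1\le2\zeta$.

For (4), put $\eta=\theta-\theta^\circ$ and $p=H^{-1}e_1-v$, so that $Hp=(H^\circ-H)v$. Write $H^\circ=\sum_ic_ix_ix_i^\top$. By (2), the corresponding weights in $H$ differ from $c_i$ by at most $2c_i|x_i^\top\eta|$. Since $|x_i^\top v|\le\|v\|_1$, Cauchy–Schwarz gives
$$e^{-1}\|p\|_{H^\circ}^2\le p^\top Hp\le2\|v\|_1\|\eta\|_{H^\circ}\|p\|_{H^\circ}.$$
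Also $e^{-1}\|\eta\|_{H^\circ}^2\le\eta^\top\bar H\eta=-g^\top\eta$, so $\|\eta\|_{H^\circ}\le e\|g\|_2/\sqrt\mu$. Hence $\|p\|_2\le2e^2\|v\|_1\|g\|_2/\mu$. ∎

### 4.2 Proof of Lemma 2

At the minimizer of $F$, the function $F_{ab}$ has gradient of norm at most $3\sqrt d$ and Hessian at least $(\mu-d)I$. Lemma 1 applies with $\zeta\le9d/(\mu-d)$. It gives $H_{ab}\succeq(1-\zeta)(\mu-d)I\succeq(\mu-10d)I$. Consequently
$$|x^\top H_{ab}^{-1}x'|\le L:=2d/\mu\le1/10\qquad\text{for all }x,x'\in[-1,1]^d.$$

Drop the subscripts, and let $\psi_a=\ell(z')-\ell(z)$ and $\psi_b=\ell(z'')$. For either variable $c\in\{a,b\}$, the implicit function theorem gives
$$\partial_c\theta=-H^{-1}\nabla\psi_c,\qquad\partial_cv=-H^{-1}\big(\nabla^2\psi_c+\nabla^3F[\partial_c\theta]\big)v .$$
As $\|\nabla\psi_c\|_\infty\le2$, we have $\|\partial_c\theta\|_H\le2\sqrt L$ and $\|\partial_c\theta\|_1\le2L$.

Fix $x\in[-1,1]^d$ and set $p=H^{-1}x$, so that $\|p\|_H\le\sqrt L$. Then $|p^\top\nabla^2\psi_c\,v|\le2L\|v\|_1$. By $|h'''|\le h''$ and Cauchy–Schwarz,
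$$|\nabla^3F[p,\partial_c\theta,v]|\le\|v\|_1\|p\|_H\|\partial_c\theta\|_H\le2L\|v\|_1 .$$
Maximizing over $x$ yields $\|\partial_cv\|_1\le4L\|v\|_1$. Grönwall's inequality then gives $\|v_{ab}\|_1\le e^{4L(a+b)}\|v_{00}\|_1$, where $e^{4L}\le3/2$.

Finally, $\partial_af=-v^\top\nabla\psi_a$. Thus $|\partial_af|\le2\|v\|_1$ and
$$|\partial_b\partial_af|\le2\|\partial_bv\|_1+|v^\top\nabla^2\psi_a\,\partial_b\theta|\le12L\|v\|_1 .$$
Integrating these two bounds proves the last two claims. ∎

### 4.3 Proof of Lemma 3

Fix $s<t$. Let $\pi_i$ and $\pi_i'$ be the fitted probabilities of $y_i=1$ under $\theta_s$ and $\theta_t$. For $i\le t$, put $a_i=\pi_i(1-\pi_i)\mathbf 1\{i\le s\}$ and $b_i=\pi_i'(1-\pi_i')$. These are the weights of $x_ix_i^\top$ in $H_s$ and $H_t$.

The vector $p=v_t-v_s$ satisfies $H_tp=(H_s-H_t)v_s$. By Cauchy–Schwarz,
$$p^\top H_tp\le\|v_s\|_1\sqrt V\,\|p\|_{H_s+H_t},\qquad V=\sum_{i\le t}\frac{(a_i-b_i)^2}{a_i+b_i}.$$
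Regularity then gives $\|p\|_2^2\le2B^5V/n^3$.

Each term of $V$ with $i>s$ is at most $1/4$. For $i\le s$,
$$\frac{(a_i-b_i)^2}{a_i+b_i}\le2(\sqrt{a_i}-\sqrt{b_i})^2\le4\Big[(\sqrt{\pi_i}-\sqrt{\pi_i'})^2+(\sqrt{1-\pi_i}-\sqrt{1-\pi_i'})^2\Big]\le4\,\mathrm{KL}(\pi_i\|\pi_i').$$
This Bernoulli divergence is the Bregman divergence of the $i$th loss. Since $\nabla F_s(\theta_s)=0$ and the losses are nonnegative,
$$\sum_{i\le s}\mathrm{KL}(\pi_i\|\pi_i')=F_s(\theta_t)-F_s(\theta_s)\le\min F_t-\min F_s .$$
The right side telescopes over consecutive times, and $\min F_t\le F_t(0)\le2n\log2$. The values of $V$ therefore sum to at most $8n\log2+n/4\le6n$. ∎

## 5 Lower bounds by reconstruction

### 5.1 Common ingredients

Put $k=\lfloor1/\varepsilon\rfloor$, so that $k\ge1/(2\varepsilon)$ and $n\ge C_0kd^2$. We choose $C_0$ last. No implicit constant in this section depends on it.

Both proofs end with the least singular value form of the Dinur–Nissim attack [6, 10]. Kasiviswanathan, Rudelson, and Smith [14] used this attack against collections of regressions on different sets of covariates.

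**Lemma 4.** *Let $Z(s)$, $s\in\{\pm1\}^N$, be streams such that flipping one sign changes at most $2k$ records (or at most $2k$ labels, for label privacy). Suppose there are looks $\tau_1,\dots,\tau_N$ and a fixed $N\times N$ matrix $R$ with*
$$|f_{\tau_j}(Z(s))-(Rs)_j|\le\eta\qquad\text{for all }j,s.$$
*Then a private mechanism that is $\alpha$-accurate on every $Z(s)$ has $\alpha\ge\sigma_{\min}(R)/5-\eta$.*

For Theorem 1 the queries will be halfspaces, whose difficulty under privacy was studied through discrepancy by Muthukrishnan and Nikolov [16]. We use the following explicit family.

**Lemma 5.** *Let $D$ be odd, $\Xi=\{\xi\in\{\pm1\}^D:\xi_D=1\}$, and $N=|\Xi|$. The matrix $\Sigma=(\operatorname{sign}\langle a,\xi\rangle)_{a,\xi\in\Xi}$ has $\sigma_{\min}(\Sigma)\ge\sqrt N/D$.*

Appendix A proves both lemmas. The two constructions share some conventions.

- A *pair at $x$* consists of the records $(x,1)$ and $(x,-1)$. Its loss is $\phi(x^\top\theta)$.
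- Every unspecified position holds the record $(0,1)$, whose loss is constant.
- The vectors $\chi_1,\dots,\chi_{d'}\in\{\pm1\}^d$ are the rows of the first $d$ columns of a Hadamard matrix of order $d'\in[d,2d)$. Thus $\sum_l\chi_l\chi_l^\top=d'I$. We call pairs at these vectors *Hadamard pairs*.
- Given $N\le\min\{T,d\}$, we use the looks $\tau_j=t_{j\lfloor T/N\rfloor}$ and put $\tau_0=n$. *Phase $j$* is the interval $(\tau_{j-1},\tau_j]$. Its length is at least $n/(2N)-1\ge n/(3N)$.

### 5.2 Proof of Theorem 3

Let $N$ be the largest power of two with $N\le T$ and $N^2\le d-1$, so that $N\ge\min\{T,\sqrt d\}/3$. Let $Q$ be an $N\times N$ Hadamard matrix. Let $b_1,\dots,b_N$ be the indicator vectors of disjoint $N$-element subsets of $\{2,\dots,d\}$, and put $U_j=b_j/\sqrt N$.

**The streams.** The first $n$ positions contain:

- $\lfloor n/(8d')\rfloor$ pairs at each $\chi_l$;
- for each $i\le N$, $k$ copies of the secret record $(\sum_jQ_{ji}b_j,\ s_i)$.

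Put $p=\lfloor n/(12N)\rfloor$. Phase $j$ contains $p$ pairs at $e_1-b_{j-1}$ (omitted if $j=1$), followed by $p$ pairs at $e_1+b_j$.

**Regularity.** We apply Lemma 1 at $\theta^\circ=0$. There $H^\circ=\frac14\sum_{i\le t}x_ix_i^\top$, which does not depend on $s$. The Hadamard pairs contribute $\mu I$ with $n/32\le\mu\le n/16$. The secrets contribute $\frac14kN^2\sum_jU_jU_j^\top$.

Extend $e_1,U_1,\dots,U_N$ to an orthonormal basis. Each phase cancels the previous off-diagonal entry before creating the next. So in this basis, $H^\circ$ is diagonal apart from at most one $2\times2$ block, on $(e_1,U_j)$ for some $j$. Write the block as
$$\begin{pmatrix}a&\kappa\\ \kappa&a'\end{pmatrix},\qquad0\le\kappa\le\tfrac12p\sqrt N .$$
Every diagonal entry of $H^\circ$ is at most $\mu+kN^2/4+pN\le n/2$, so $\mu I\preceq H^\circ\preceq nI$. Moreover,
$$(H^\circ)^{-1}e_1=\frac{a'e_1-\kappa U_j}{aa'-\kappa^2},\qquad\|(H^\circ)^{-1}e_1\|_1\le\frac{a'+pN/2}{\mu^2}=O(1/n). \tag{5}$$

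The gradient at zero is $g=-\frac k2\sum_j(Qs)_jb_j$, plus the contribution of at most one unfinished pair. Hence $\|g\|_2\le2kN^{3/2}\le2kd^{3/4}$ and $\zeta=O(d^{-3/4}/C_0)$. By (3) and (5), the eigenvalues of $H_t$ are $\Theta(n)$ and
$$\|v_t\|_1\le O(1/n)+2\sqrt d\,\zeta/\mu=O(1/n).$$
All the streams are therefore $B_0$-regular for a numerical $B_0$.

**Reconstruction.** At time $\tau_j$ no pair is unfinished, the block is on $(e_1,U_j)$, and $\kappa=p\sqrt N/2$. By (3) and (5), $f_{\tau_j}=-e_1^\top\bar H^{-1}g$ differs from
$$-e_1^\top(H^\circ)^{-1}g=-\frac{kpN}{4(aa'-\kappa^2)}\,(Qs)_j$$
by at most $2\zeta\|g\|_2/\mu=O(k/(C_0n))$. Since $pN\ge n/24$, the coefficient of $(Qs)_j$ has magnitude at least $k/(96n)$. Lemma 4 applies with $\sigma_{\min}(R)\ge k\sqrt N/(96n)$, and proves the theorem when $C_0$ is large. ∎

### 5.3 Proof of Theorem 1

Let $D\ge7$ be the largest odd integer with
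$$N:=2^{D-1}\le\min\Big\{T,\ \frac d{600\log_2^5d}\Big\}.$$
If no such integer exists, then $N_*=O(1)$. Theorem 3 then gives the result, because privacy implies label privacy. Otherwise $N=\Theta(N_*)$, $D\le\log_2d$, and $d\ge38400\log_2^5d$.

Put $m=\lfloor(d-1)/(D+1)\rfloor$ and $\Lambda=\lceil4\log_2^2d\rceil$. These satisfy
$$m\ge\frac d{4\log_2d},\qquad D^2\le\Lambda\le\sqrt m,\qquad D^2-\Lambda\log2\le-2\log d. \tag{6}$$

Choose $D+1$ disjoint $m$-element subsets of $\{2,\dots,d\}$, with indicator vectors $b_0,\dots,b_D$. Let $U=b_0/\sqrt m$, and let $E$ be the matrix with columns $b_1,\dots,b_D$. Let $\Pi$ be the orthogonal projection onto $\{b_0,\dots,b_D\}^\perp$. It subtracts block means, so $\|\Pi\chi_l\|_\infty\le2$ and $\Pi e_1=e_1$.

We will steer the fit along the points
$$\theta(\beta)=(\log2)\,U+E\beta/m,\qquad\beta\in[-D,D]^D.$$
They satisfy $(E\xi)^\top\theta(\beta)=\xi^\top\beta$ for all $\xi\in\mathbb R^D$.

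#### 5.3.1 The initial sample

Let $\Xi$ be as in Lemma 5. Let $q$ be the largest multiple of $d'N$ not exceeding $n/16$, so that $q\ge n/32$. For $s\in\{\pm1\}^\Xi$, the first $n$ positions contain four groups, with at most $n/2$ records in all:

- **(a)** $q/d'$ pairs at each $\Pi\chi_l/2$;
- **(b)** $2q$ copies of $(U,1)$ and $q$ copies of $(U,-1)$;
- **(c)** $q/N$ pairs at $E\xi/\sqrt m$ for each $\xi\in\Xi$;
- **(d)** $k$ pairs at $s_\xi e_1+E\xi$ for each $\xi\in\Xi$.

Only group (d) depends on $s$. We first analyze the *blank stream*, in which every $s_\xi$ is replaced by $0$.

At $\theta(\beta)$, group (a) has zero gradient. So does group (b), because $(U,1)$ has gradient $-U/3$ and $(U,-1)$ has gradient $2U/3$. The initial blank sample thus has gradient $E\,G(\beta)$, where
$$G(\beta)=\sum_{\xi\in\Xi}\left[\frac q{N\sqrt m}\,\phi'\!\Big(\frac{\xi^\top\beta}{\sqrt m}\Big)+k\,\phi'(\xi^\top\beta)\right]\xi .$$
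We have $G(0)=0$. Since $kNm\le n$, we also have
$$\|G(\beta')-G(\beta)\|_\infty\le\Big(\frac q{2m}+\frac{kN}2\Big)\|\beta'-\beta\|_1\le\frac nm\|\beta'-\beta\|_1 . \tag{7}$$

The Hessians of groups (a) and (b) at $\theta(\beta)$ are $\frac q8\Pi$ and $\frac{2q}3UU^\top$. For group (c), note that $|\xi^\top\beta|\le D^2\le\sqrt m$ and $\sum_{\xi\in\Xi}\xi\xi^\top=NI$. Its Hessian therefore lies between $q/3$ and $q/2$ times the projection $EE^\top/m$. Together, these three groups have Hessian between $\frac q8I$ and $qI$.

#### 5.3.2 Steering the nuisance parameter

Enumerate $\Xi$ as $a_1,\dots,a_N$, and put $a_0=0$. For phase $j$, divide the segment from $Da_{j-1}$ to $Da_j$ into $\lceil2D^2n/m\rceil$ equal steps. Each step $\beta\to\beta'$ has $\ell_1$-length at most $m/n$. By (7), the vector $\omega=G(\beta')-G(\beta)$ lies in $[-1,1]^D$.

For each step, append a *round* consisting of
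$$\text{one driver }(E\omega-\Lambda U,\ 1),\quad\text{followed by }3\Lambda\text{ copies of }(U,1).$$
The driver's covariates lie in $[-1,1]^d$ because $\Lambda\le\sqrt m$. None of these records depends on $s$. The rounds fit in their phase, since
$$\lceil2D^2n/m\rceil(3\Lambda+1)\le\frac{192\,n\log_2^5d}d\le\frac n{3N}.$$

By (6), every driver $x$ satisfies $x^\top\theta(\beta)\le-2\log d$ for *every* $\beta\in[-D,D]^D$. Its gradient at such a point is within $d^{-3/2}$ of $-x$ in Euclidean norm, and its Hessian has norm at most $1/d$. The $3\Lambda$ copies of $(U,1)$ cancel the component $\Lambda U$ of $-x$. A complete round thus has gradient within $d^{-3/2}$ of $-E\omega$.

Fix $t\in[n,2n]$. Let $\beta_t$ be the endpoint of the last completed step, or $0$ if there is none. The vectors $\omega$ of the completed rounds sum to $G(\beta_t)$, so they cancel the gradient of the initial sample. At most one round is unfinished. The blank objective therefore has, at $\theta(\beta_t)$, a gradient of norm at most
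$$nd^{-3/2}+\sqrt d+\Lambda\le3nd^{-3/2}.$$
Its Hessian there is at least $\frac q8I\succeq\frac n{256}I$. The Hessian also has norm $O(n)$: group (d) adds at most $kNd/2\le n$, the drivers add at most $n/d$, and the further copies of $(U,1)$ add at most $n$.

Lemma 1 now applies with $\zeta\le2304/d\le1$. The blank minimizer $\theta_t^0$ and its Hessian $H_t^0$ satisfy
$$\|\theta_t^0-\theta(\beta_t)\|_1\le1,\qquad cnI\preceq H_t^0\preceq CnI. \tag{8}$$
In the blank stream, the covariates of group (a) lie in the range of $\Pi$, and all others lie in its kernel. The objective separates accordingly, and the part from group (a) is minimized at zero. This gives the exact identities
$$e_1^\top\theta_t^0=0,\qquad H_t^0e_1=\frac q8e_1 . \tag{9}$$

#### 5.3.3 Restoring the secrets

Now fix $s\in\{\pm1\}^\Xi$ and expand $F_t$ about $\theta_t^0$. By (9), restoring the signs changes no fitted value at that point. Hence
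$$g=\nabla F_t(\theta_t^0)=k\sum_{\xi\in\Xi}s_\xi\,\phi'\big((E\xi)^\top\theta_t^0\big)\,e_1,\qquad\|g\|_2\le kN,$$
and $\nabla^2F_t(\theta_t^0)$ differs from $H_t^0$ by at most $2kN\sqrt d$ in operator norm. Put
$$\rho=\frac{kN\sqrt d}n\le\frac N{C_0d^{3/2}} .$$
Lemma 1 applies with $\zeta=O(\rho)$. The eigenvalues of $H_t$ are $\Theta(n)$, and both $H_t^{-1}$ and $\bar H^{-1}$ are within $O(\rho/n)$ of $(H_t^0)^{-1}$ in operator norm. In particular,
$$\|v_t\|_1\le8/q+O(\sqrt d\,\rho/n)=O(1/n),$$
so every stream is $B_0$-regular for a numerical $B_0$.

The same estimate and (9) show that $f_{\tau_j}=-e_1^\top\bar H^{-1}g$ satisfies
$$\Big|f_{\tau_j}+\frac{8k}q(\tilde\Sigma s)_j\Big|\le\eta=O\Big(\frac{\rho kN}n\Big),\qquad\tilde\Sigma_{j\xi}=\phi'\big((E\xi)^\top\theta_{\tau_j}^0\big).$$
The matrix $\tilde\Sigma$ does not depend on $s$. By (8), the argument of $\phi'$ is within $1$ of $D\langle a_j,\xi\rangle$. As $D$ is odd, $|\langle a_j,\xi\rangle|\ge1$. Each entry of $\tilde\Sigma$ is therefore within $2e^{1-D}$ of $\operatorname{sign}\langle a_j,\xi\rangle$. For $D\ge7$, this gives
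$$\|\tilde\Sigma-\Sigma\|_{\rm op}\le2(2/e)^{D-1}\le\frac{\sqrt N}{2D}.$$

By Lemma 5, the matrix $R=-(8k/q)\tilde\Sigma$ has $\sigma_{\min}(R)\ge64k\sqrt N/(Dn)$. Finally,
$$\frac\eta{\sigma_{\min}(R)}=O(\rho D\sqrt N)=O\Big(\frac{DN^{3/2}}{C_0d^{3/2}}\Big)=O(1/C_0).$$
For large $C_0$, Lemma 4 gives $\alpha\ge c\sqrt N/(Dn\varepsilon)$. Since $D=\log_2(2N)$ and $N=\Theta(N_*)$, the theorem follows. ∎

## 6 Analysis of the algorithms

### 6.1 Proof of Theorem 2

**The test.** If $M_t(Z)>0$, then $\lambda_{\min}(H_t)>\lambda n/2\ge20d$. By Lemma 2, replacing a record lowers each term in the minimum defining $M_t$ by at most $1$. So $M_t(Z')\ge M_t(Z)-1$, an inequality that is trivial when $M_t(Z)=0$. By symmetry, $M_t$ has sensitivity $1$.

Let $t_\star$ be the time the test triggers, or $2n+1$ if it never does. By (P3), $t_\star$ is $(\varepsilon/2,0)$-private. With probability at least $1-\delta/2$, all $n+2$ Laplace variables are smaller than $\Gamma/2$ in magnitude. On this event, $t_\star$ lies in
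$$\mathcal G(Z)=\{t':M_t(Z)>0\text{ for all }n\le t<t'\}.$$

**Privacy.** Fix $t_\star\in\mathcal G(Z)$ and a neighbor $Z'$ that differs at position $i$. Put $i_0=\max\{i,n\}$, and let $w_t=f_t(Z')-f_t(Z)$ for $t<t_\star$. Then $w_t=0$ for $t<i_0$, so we may assume $i_0<t_\star$. Extend $w$ by keeping it constant from time $t_\star-1$ onward.

Before time $t_\star$ we have $\|v_t\|_1\le2A/n$ and $H_t\succeq(\lambda n/2)I$. Lemma 2, with $z''=z_{t+1}$, gives
$$|w_t|\le6A/n,\qquad|w_{t+1}-w_t|\le288\gamma A/n\qquad\text{for }t\ge i_0 .$$
We claim that adding $w$ to the outputs is the same as shifting the underlying standard Gaussians by a vector of norm at most $1/\sigma$. If $T\le d/\lambda$, the first bound shows this directly.

Otherwise, write $w_t=w_{i_0}\mathbf 1\{t\ge i_0\}+w_t'$. By (P2), the step corresponds to a shift of norm at most $6/(306\sigma)$ in the tree variables. The remainder has $w_n'=0$ and $|w_t'|\le12A/n$, so
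$$|w_t'-(1-\gamma)w_{t-1}'|\le300\gamma A/n .$$
It corresponds to shifting each of the $n$ variables $W_t$ by at most $300/(306\sigma\sqrt n)$, a shift of norm at most $300/(306\sigma)$. This proves the claim, and (P1) and (P4) give $(\varepsilon,\delta)$-privacy.

**Accuracy.** Under the stated conditions, $M_t\ge\lambda n/(24d)\ge2\Gamma$ for all $t$. On the event above, the test never triggers. We have $\operatorname{Var}X_t\le\gamma n=d/\lambda$, so $\operatorname{Var}V_j\le\min\{T,d/\lambda\}+J^2$. A Gaussian tail bound and a union bound over the looks finish the proof. ∎

### 6.2 Proof of Theorem 4

**Privacy.** Flipping $y_i$ adds a step of height $\pm x_i$ to the sequence $(S_{t_j})_j$. As $\|x_i\|_2\le\sqrt d$, the sequence $\tilde S$ is $(\varepsilon/2,\delta/4)$-label private by (P1) and (P2).

Given $\tilde S$ and the covariates, steps i–iii are determined. They select at most $K$ vectors $\check v_r$, each of $\ell_1$-norm at most $2B/n$. The outputs are then functions of the sequences
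$$\Big(\check v_r^\top S_{t_j}+\frac{2B\sigma\sqrt K}nY_j^{(r)}\Big)_{j\le T}.$$
A label flip adds a step of height at most $2B/n$ to each of them. This shifts the underlying Gaussians by at most $1/\sigma$ in total norm. Facts (P1) and (P4) give label privacy.

**Accuracy.** Put $g_j=S_{t_j}-\tilde S_j$. The vectors $v_{t_j}$ are not random. By Gaussian tail bounds and a union bound, with probability at least $0.95$ the following hold for all $i\le j\le T$ and $r\le K$:
$$\|g_j\|_2\le\frac{C\Upsilon d}\varepsilon,\qquad|(v_{t_j}-v_{t_i})^\top g_j|\le\frac{C\Upsilon\sqrt d}\varepsilon\|v_{t_j}-v_{t_i}\|_2,\qquad\sigma|Y_j^{(r)}|\le\frac{C\Upsilon}\varepsilon. \tag{10}$$
We work on this event.

The objective in step i is $F_{t_j}(\theta)+g_j^\top\theta$. Apply Lemma 1 to it at $\theta_{t_j}$; the condition on $n$ ensures $\zeta\le1$. With $\bar v_j=\bar H^{-1}e_1$, we obtain $f_{t_j}=e_1^\top\tilde\theta_j+\bar v_j^\top g_j$. By (4),
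$$\max\big\{\|\tilde v_j-v_{t_j}\|_2,\ \|\bar v_j-v_{t_j}\|_2\big\}\le\frac{15B^2\|g_j\|_2}{n^2}\le\frac1{4dn}. \tag{11}$$
In particular, $\tilde v_j$ exists and $\|\tilde v_j\|_1\le2B/n$.

If $T>\sqrt d$, then (11) shows that the true vectors at the starts of consecutive epochs are at least $d^{-1/4}/(2n)$ apart. By Lemma 3 there are at most $1+48B^5\sqrt d$ epochs. There are also never more than $T$. So the algorithm does not answer $\perp$.

Let $i$ be the look that began the epoch containing $j$. Then
$$\hat f_j-f_{t_j}=(\tilde v_i-\bar v_j)^\top g_j+\frac{2B\sigma\sqrt K}nY_j^{(r)} .$$
By (10) and (11), this has magnitude at most
$$\frac{C\Upsilon}{n\varepsilon}\Big(1+n\sqrt d\,\|v_{t_j}-v_{t_i}\|_2+B\sqrt K\Big).$$
If $T\le\sqrt d$, then $i=j$ and $K=T$. Otherwise, step ii and (11) give $\|v_{t_j}-v_{t_i}\|_2\le2d^{-1/4}/n$, while $K\le50B^5\sqrt d$. Both cases give the stated bound. ∎

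## 7 Discussion

Local sensitivity determines the cost of one release of a regression coefficient, but not the cost of repeated releases. The three problems in Section 1.1 have local sensitivity of the same order, yet their optimal errors can differ by powers of the dimension. What separates them is how much later records can change the influence of earlier ones.

Several questions remain. Our bounds match up to logarithms once $n\varepsilon$ is of order $d^2$, and we do not know the optimal rates for $d\ll n\varepsilon\ll d^2$. The algorithms take bounds on curvature and sensitivity as inputs, whereas the mechanism of [1] adapts to them. The hard streams change in distribution over time, so they give no lower bound for independent, identically distributed data. Finally, the proof of Theorem 1 uses records whose fitted log-odds have magnitude of order $\log^2d$, while in the proof of Theorem 3 all fitted log-odds are near zero. With private records and fitted log-odds bounded by a constant, the optimal exponent of $d$ therefore lies between $1/4$ and $1/2$. We leave its value open.

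## A Technical appendix

### A.1 Proof of Lemma 4

We may assume that $R$ is invertible. Draw $s$ uniformly, and let $\hat s$ be the coordinatewise sign of $R^{-1}(\hat f_{\tau_j})_j$, where $\hat f_{\tau_j}$ is the answer given at time $\tau_j$. If some answer is $\perp$, choose $\hat s$ arbitrarily.

Suppose $\alpha+\eta<\sigma_{\min}(R)/5$. With probability at least $0.95$,
$$\|R^{-1}(\hat f_{\tau_j})_j-s\|_2^2<N/25 .$$
Each wrong sign contributes at least $1$ to the left side. The expected fraction of wrong signs is thus at most $0.04+0.05=0.09$.

On the other hand, $2k\varepsilon\le2$. By group privacy, flipping one sign leaves the output $(2,\delta')$-indistinguishable, where $\delta'\le(e^2-1)\delta/\varepsilon\le0.064$. Fix the other signs, and let $p_\pm$ be the probability of guessing $s_i$ wrongly when $s_i=\pm1$. Then $1-p_\pm\le e^2p_\mp+\delta'$, so
$$\frac{p_++p_-}2\ge\frac{1-\delta'}{1+e^2}>0.11 .$$
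This is a contradiction. ∎

### A.2 Proof of Lemma 5

Write $D=2r+1$, so that $N=4^r$. The set $\Xi$ is a group under coordinatewise multiplication, and $\Sigma$ is convolution with the majority function. The characters of $\Xi$ are the $N$ functions $\xi\mapsto\prod_{l\in S}\xi_l$ with $S\subseteq\{1,\dots,D\}$ of odd size. The product of such a function with majority is even on $\{\pm1\}^D$. Its eigenvalue is therefore $N\widehat{\mathrm{Maj}}_D(S)$, where the hat denotes the Fourier coefficient on the full cube.

For $|S|=2i+1$, the formula for these coefficients [17, Thm. 5.19] gives
$$|\widehat{\mathrm{Maj}}_D(S)|=4^{-r}\binom{2r}r\frac{\binom ri}{\binom{2r}{2i}}=4^{-r}\,\frac{\binom{2i}i\binom{2r-2i}{r-i}}{\binom ri}.$$
We have $\binom ri\le2^r$, and induction on $i$ gives $\binom{2i}i\ge4^i/\sqrt{4i+1}$. Hence
$$|\widehat{\mathrm{Maj}}_D(S)|\ge\frac{2^{-r}}{\sqrt{(4i+1)(4r-4i+1)}}\ge\frac{2^{-r}}{D}.$$
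Since $\Sigma$ is symmetric, $\sigma_{\min}(\Sigma)\ge N2^{-r}/D=\sqrt N/D$. ∎
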